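# Improved Rounding Bounds for Disjoint Paths and No-Bottleneck Unsplittable Flow in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted unsplittable flow, which includes maximum edge-disjoint paths, in undirected graphs with $n$ vertices and $m$ edges. We assume that no demand exceeds any capacity and that the largest weight is 1. Baveja and Srinivasan round an optimal multi-commodity flow of value $\alpha^*$ to a routing of weight $\Omega(\min\{(\alpha^*)^2/m,\ \alpha^*\})$. We give a deterministic polynomial-time algorithm that obtains $\Omega(\max\{1,\min\{(\alpha^*)^2/n,\ \alpha^*/\log^{21}n\}\})$. For $\alpha^*\le n/\log^{21}n$, this replaces $m$ by $n$ and determines the integrality gap up to a constant factor. If $\alpha^*\ge n^{1+1/h}\log^{13}n$ for an integer $1\le h\le\lceil\log n\rceil$, a randomized algorithm loses only a factor of $O(\sqrt h)$ in expectation, while the gap can be $\Omega(\sqrt{h/\log h})$. In particular, we get a constant-factor approximation when $\alpha^*\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$.

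**Key words and phrases.** Disjoint paths, unsplittable flow, approximation algorithms, integrality gap, randomized rounding, expanders, spanners.

## 1 Introduction

Admission control asks which connection requests a network should accept, and along which paths. The standard approach is to solve the multi-commodity flow relaxation and round it. In undirected graphs this approach is known to do worst when the value of the relaxation is about the square root of the number of vertices. We determine, nearly completely, how much it loses when the value is larger.

**Notation.** Throughout, $G$ is a simple undirected graph with $n$ vertices and $m$ edges. For a vertex set $S$, $\delta(S)$ is the set of edges leaving $S$. We write $\log$ for the binary logarithm and put $L=\lceil\log n\rceil$. "Efficiently" means in deterministic polynomial time.

**(i) Edge-disjoint paths and unsplittable flow.** In the *unsplittable flow problem* (UFP), each edge $e$ has a capacity $c_e$. Each request $(s_i,t_i)$ has a demand $\rho_i>0$ and a weight $w_i>0$. We seek a maximum-weight set of requests that can be routed, each on one path, within the capacities. We assume that $s_i\ne t_i$, that $s_i$ and $t_i$ are connected in $G$, and that $\max_i w_i=1$. We also make the *no-bottleneck assumption*: after scaling, $\rho_i\le1\le c_e$ for all $i$ and $e$. The *maximum disjoint paths* problem (MDP) has unit demands, weights and capacities. Let $\alpha$ be the optimum and $\alpha^*$ the optimum of the flow relaxation.

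Theorem 3.1 of Baveja and Srinivasan (2000) efficiently finds a routing of weight
$$\Omega(\min\{(\alpha^*)^2/m,\ \alpha^*\}),\tag{1}$$
which gives an $O(\sqrt m)$ approximation; see also Kolliopoulos and Stein (2004). Later work sought bounds in terms of $n$. Chekuri and Khanna (2007) proved an $O(n^{2/3})$ ratio for the MDP, and their analysis also yields $\Omega((\alpha^*)^{3/2}/n)$ paths. Chekuri, Khanna and Shepherd (2006) obtained $\Omega(\alpha^*/\sqrt n)$ for the MDP and the UFP. Their bound matches an example of Garg, Vazirani and Yannakakis (1997), in which $\alpha^*=\Theta(\sqrt n)$. To our knowledge these are the best published guarantees for general graphs. Polylogarithmic ratios are known if the minimum cut is large (Rao and Zhou (2010)), or if each edge may be used twice (Chuzhoy and Li (2016)).

Our first result (Theorem 3.1) efficiently finds a routing of weight
$$\Omega\left(\max\left\{1,\ \min\left\{\frac{(\alpha^*)^2}{n},\ \frac{\alpha^*}{\log^{21}n}\right\}\right\}\right).\tag{2}$$
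For every $\alpha^*\le n/\log^{21}n$, this is the best possible bound in terms of $n$ and $\alpha^*$, up to a constant factor. For example, let $m\ge n^{3/2}$. At $\alpha^*=n^{3/4}$, the earlier bounds give the ratio $O(\sqrt n)$ and (2) gives $O(n^{1/4})$. At $\alpha^*=n$, they still give $O(\sqrt n)$ and (2) gives $\mathrm{polylog}(n)$. Near $\alpha^*=\sqrt n$ our ratio remains $O(\sqrt n)$, as it must when measured against this relaxation.

Bound (1) guarantees a constant ratio only when $\alpha^*=\Omega(m)$. Our second result (Theorem 3.2) shows that $\alpha^*\ge n^{1+\epsilon}$ suffices, for any fixed $\epsilon>0$. More precisely, if $\alpha^*\ge n^{1+1/h}\log^{13}n$ for an integer $1\le h\le L$, a randomized algorithm obtains expected weight $\Omega(\alpha^*/\sqrt h)$. The ratio is thus $O(\sqrt{\log n})$ once $\alpha^*\ge 2n\log^{13}n$. Theorem 5.2 gives an integrality gap that matches the dependence on $h$ to within $O(\sqrt{\log h})$.

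**(ii) Routing in rounds.** Here all requests must be served, using as few feasible routings as possible. Baveja and Srinivasan (2000) give the ratio $O(\sqrt{m(1+(\log n)/\chi)})$, where $\chi$ is the optimum. For the MDP, repeating the algorithm of Chekuri, Khanna and Shepherd (2006) gives $O(\sqrt n\log n)$. We obtain $O(\sqrt n)$ for the MDP, which matches the integrality gap.

Both of our UFP algorithms sample flow paths and then repair almost all collisions among them. Section 2 presents the relaxation and our tools, and Section 3 the algorithms. Section 4 treats routing in rounds, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 The flow relaxation and basic tools

We assume that $n$ exceeds a suitable constant, since otherwise the $O(\sqrt m)$ bound already gives a constant ratio.

The relaxation has a variable $x_P\ge0$ for each request $i$ and each simple $s_i$–$t_i$ path $P$. Write $w_P=w_i$ and $\rho_P=\rho_i$. The relaxation maximizes $\sum_P w_Px_P$ subject to
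$$\sum_{P\text{ of request }i}x_P\le1\quad\text{for all }i,\qquad \sum_{P\ni e}\rho_Px_P\le c_e\quad\text{for all }e.$$
It can be solved efficiently through its edge formulation and flow decomposition.

**Definition 2.1** A *unit instance* has unit demands and capacities, and weights at most 1. It consists of a loopless multigraph with $n$ vertices and at most $n^3$ edges, together with a feasible $x$ supported on at most $2n^3$ paths. Its *value* is $y=\sum_Pw_Px_P$. It is *thick* if every edge is parallel to at least five other edges.

We reduce to unit instances by grouping and scaling, as in Kolliopoulos and Stein (2004) and Chekuri, Mydlarz and Shepherd (2007).

**Lemma 2.1** *From a UFP instance we can efficiently obtain one of the following:*

*(a) a feasible routing of weight $\Omega(\alpha^*)$;*

*(b) one unit instance of value at least $\alpha^*/112$;*

*(c) at most $L$ thick unit instances, on disjoint sets of requests, of total value at least $\alpha^*/112$.*

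*In (b) and (c), any edge-disjoint routings of the unit instances together give a feasible routing in $G$.*

**Proof:** Take an optimal flow, and pass to a basic optimal solution on its paths. Suppose that $I$ variables equal 1 and $J$ are fractional. At most $I+J/2$ request constraints are tight, so $I+J\le m+I+J/2$. Hence $J\le2m\le n^2$. If the integral paths carry half the value, we have (a). Otherwise keep only the fractional paths.

Call a request *tiny* if $\rho_i\le1/L$. Put any other request in class $j\ge0$, where $2^{-j-1}<\rho_i\le2^{-j}$. There are at most $L$ classes. Form seven groups: the tiny requests, each of the classes $0,\dots,4$, and the union of the remaining classes. Some group has value at least $\alpha^*/14$.

Suppose it is the tiny group. If $\rho_i\le(1-\epsilon)c_e$ for all $i,e$, where $1/2\le\epsilon<1$, then Theorem 3.3 of Baveja and Srinivasan (2000) efficiently rounds any flow with a loss factor of $O(d^{1/\epsilon-1})$. Here $d<n$ bounds the path lengths. Taking $\epsilon=1-1/L$ gives (a).

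Otherwise we build a unit instance for each class $j$ in the group. Let $f_j(e)$ be the sum of $x_P$ over class-$j$ paths through $e$, so that $\sum_j2^{-j}f_j(e)\le2c_e$. Replace $e$ by $\max\{b_j,\lceil f_j(e)/8\rceil\}$ parallel edges, where $b_j=1$ for $j\le4$ and $b_j=6$ for $j\ge5$. This gives at most $6m+n^3/8\le n^3$ edges. Place the flow $x/8$ on the copies in order, splitting a path whenever a copy becomes full. Each copy adds at most one path.

An edge-disjoint routing of one class $j\le4$ loads $e$ by at most $\max\{1,2^{-j}f_j(e)/4\}\le c_e$. The classes $j\ge5$ together load $e$ by at most
$$\sum_{j\ge5}2^{-j}\bigl(6+f_j(e)/8\bigr)\le 3/8+c_e/4\le c_e.\qquad\blacksquare$$

In a unit instance, *$p$-sampling* selects each path $P$ independently with probability $px_P$, where $p\le1/2$. Let $k_i$ be the number of selected paths of request $i$, and put $W=\sum_iw_i\bigl(k_i-\binom{k_i}2\bigr)$. Then
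$$\mathbf E[W]\ge py-p^2y/2\ge3py/4.\tag{3}$$
If we drop $t$ selected paths, the requests that still have a path weigh at least $W-t$. So it suffices to drop few paths and reroute the others to be edge-disjoint.

### 2.1 Large-deviation bounds

Let $Y$ be a sum of independent indicators with mean $\nu$. We use three standard bounds: $\Pr[Y\le\nu/2]\le\exp(-\nu/8)$; $\Pr[Y\ge b]\le2^{-b}$ for $b\ge6\nu$; and $\Pr[Y\ge j]\le\nu^j/j!$ for integers $j\ge1$. We also need the following results.

**Theorem 2.1** *(i) (Finner (1992)) Let $g_1,g_2,\dots$ be finitely many non-negative functions of independent random variables, with each variable affecting at most $k$ of them. Then $\mathbf E[\prod_jg_j]\le\prod_j\mathbf E[g_j^k]^{1/k}$.*

*(ii) (Hoeffding (1963)) If $Y$ is the sum of $r$ numbers drawn without replacement from $a_1,\dots,a_q$, then $\mathbf E[\exp(Y)]\le\bigl(q^{-1}\sum_j\exp(a_j)\bigr)^r$.*

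**Lemma 2.2** *(i) If $Y$ is a sum of independent indicators with mean at most $b/4$, then $\max\{0,Y-\lfloor b\rfloor\}\le2^{Y-\lfloor b\rfloor-1}$, and the right side has mean at most $2^{-b/2}$.*

*(ii) If $b\ge0$ and $\mathbf E[\exp(Y_j)]\le\exp(b)$ for $j=1,\dots,K$, then $\mathbf E[\max\{0,Y_1,\dots,Y_K\}]\le b+\ln(K+1)$.*

**Proof:** For (i), use $z\le2^{z-1}$ for integers $z$, and $\mathbf E[2^Y]\le\exp(b/4)\le2^{b/2}$. For (ii), the exponential of the maximum is at most $1+\sum_j\exp(Y_j)$; apply Jensen's inequality. ■

### 2.2 Cuts, distances and girth

Part (i) below is due to Leighton and Rao (1999). Part (ii) is the dual form of the flow-cut theorem of Linial, London and Rabinovich (1995) and Aumann and Rabani (1998). Part (iii) is the classical Moore bound.

**Theorem 2.2** *There is an integer constant $a\ge1$ such that the following hold for every loopless multigraph $H$ on at most $n$ vertices.*

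*(i) Given positive vertex weights $\mu$, define the ratio of a cut $S$ as $|\delta(S)|/\min\{\mu(S),\mu(V(H)\setminus S)\}$. We can efficiently find a cut whose ratio is at most $aL$ times the minimum.*

*(ii) Let $D$ be a multiset of vertex pairs and $\gamma>0$. Suppose every cut has at least $\gamma$ times as many edges as it separates pairs of $D$. Then, under any non-negative edge lengths, the distances of the pairs in $D$ sum to at most $aL/\gamma$ times the total edge length.*

*(iii) If $H$ has no cycle with at most $2h$ edges, where $h\ge1$ is an integer, then $H$ has at most $2|V(H)|^{1+1/h}$ edges.*

## 3 Approximation algorithms for the UFP

We prove Theorems 3.1 and 3.2 in this section, starting with two lemmas that both use. Fix
$$\varphi=\frac1{6aL^2},\qquad\psi=\frac{\varphi}{2L},\qquad\eta=\frac{\psi^2}{64aL^2}=\Theta(L^{-8}),\qquad\lambda=\frac{20L}\eta=\Theta(L^9).$$

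**Definition 3.1** A *$\theta$-expander* is a multigraph $H$ on between $2$ and $n$ vertices, with weights $\mu(v)\ge\max\{\lambda,\deg_H(v)\}$ of total at most $3n^3$, in which every cut has ratio at least $\theta$.

Bodwin, Haeupler and Parter (2024) use a decomposition of the following kind, along with the fact that such expanders survive deletions of small degree.

**Lemma 3.1** *The edges of a unit instance can be efficiently partitioned into a set $R$ with $|R|\le\lambda n$, and $\varphi$-expanders whose vertex counts sum to at most $3nL$. Parallel edges go to the same part.*

**Proof:** Let $E'$ be the set of unassigned edges. While $|E'|>\lambda n$, do the following round. Put $\mu(v)=\deg_{E'}(v)+\lambda$, so that the total weight is at most $3|E'|$. Start with all vertices in one block. Apply Theorem 2.2(i) to the subgraph induced by each block with at least two vertices, and split the block if the cut found has ratio at most $1/(6L)$. When no block splits, each non-singleton block induces a $\varphi$-expander. Remove the edges of these expanders from $E'$.

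Charge the edges of each cut to the side with fewer vertices, at most $\mu(v)/(6L)$ to each vertex $v$. A vertex is charged at most $L$ times, so at most $|E'|/2$ edges remain. There are therefore at most $3L$ rounds. Let $R$ be the final $E'$. ■

Bucić, He, Huang and Saranurak (2025) prove a result like the next one, with a uniform bound on the number of pairs at a vertex. We need a non-uniform bound, and derive it with exponential prices in the style of Awerbuch, Azar and Plotkin (1993).

**Lemma 3.2** *Let $D$ be a multiset of pairs of distinct vertices of a $\psi$-expander $H$, with each $v$ in at most $\eta\mu(v)$ pairs. We can efficiently join all the pairs by edge-disjoint paths in $H$.*

**Proof:** We route one pair at a time. Let $\nu(v)$ be the number of paths so far that contain $v$. Put $\beta=8L/\psi\le\lambda$, and
$$\Psi=\sum_v\bigl(1+\beta/\mu(v)\bigr)^{\nu(v)}.$$
Initially $\Psi\le n$. Suppose that $\Psi\le n^2$ and that $r$ pairs remain. Since $1+z\ge2^z$ on $[0,1]$, we have $\nu(v)\le2L\mu(v)/\beta=\psi\mu(v)/4$. So at most $\psi\mu(v)/2$ edges at $v$ have been used. A cut with lighter side $S$ therefore has at least $\psi\mu(S)/2$ unused edges, and it separates at most $\eta\mu(S)$ pairs.

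Give $v$ the price $\pi(v)=(1+\beta/\mu(v))^{\nu(v)}/\mu(v)$, and give each unused edge $uv$ the length $\pi(u)+\pi(v)$. The total length is at most $\Psi$. By Theorem 2.2(ii), some remaining pair has a simple path of unused edges with length at most $2aL\eta\Psi/(\psi r)$. Route it there. This increases $\Psi$ by at most $\beta$ times that length, which is at most $\Psi/(4r)$.

As $|D|\le n^3$, these steps multiply $\Psi$ by at most $\exp((1+3\ln n)/4)\le n$ in total. Hence $\Psi\le n^2$ throughout. ■

### 3.1 The first approximation algorithm

Lemma 3.2 will repair all collisions outside $R$. Dropping a path for each collision in $R$ would give (1) with about $\lambda n$ in place of $m$. To remove the factor $\lambda$, we repair most collisions in $R$ as well.

The difficulty is that two colliding paths may themselves block every short detour around their common edge. The next lemma overcomes this by rerouting both. Its proof adapts the stable-matching rerouting of Conforti, Hassin and Ravi (2003). We identify paths with their edge sets.

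**Lemma 3.3** *Let the simple paths $A$ and $B$ both contain the edge $e=uv$. Let $Z$ be the union of six edge-disjoint $u$–$v$ paths $Q_1,\dots,Q_6$. We can efficiently find simple paths $A'\subseteq A\cup Z$ and $B'\subseteq B\cup Z$, with the same ends as $A$ and $B$ respectively, such that $A'\cap B'\subseteq(A\cap B)\setminus\{e\}$.*

**Proof:** Deleting $e$ splits $A$ into $P_1,P_2$ and $B$ into $P_3,P_4$; some of these may have no edges. Direct each $P_i$ towards $e$. Move a marker along each $P_i$ until it rests on an edge of $Z$ or has passed all of $P_i$. While two markers rest on the same $Q_j$, take the one farther from $u$ along $Q_j$ (either one, in a tie). Let it pass its edge and move on in the same way.

Markers only advance, so the process ends, with at most one marker on each $Q_j$. Once $Q_j$ holds a marker it always holds one, and the distance from $u$ to its nearest marker never increases. Thus:

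$(*)$ If some marker has passed an edge of $Q_j$, then $Q_j$ holds a final marker, and no passed edge of $Q_j$ is nearer to $u$ than that marker's edge.

Let $P_i'$ consist of the edges passed by marker $i$, followed by a *tail* if the marker rests on an edge $f\in Q_j$. The tail runs along $Q_j$ to $u$, from the vertex at which $P_i$ enters $f$. It uses only edges nearer to $u$ than $f$, and possibly $f$ itself. Each $P_i'$ is a walk from the start of $P_i$ to $u$ or $v$.

Two of the six paths, say $Q'$ and $Q''$, hold no marker. Choose $A'$ within $P_1'\cup Q'\cup P_2'$ and $B'$ within $P_3'\cup Q''\cup P_4'$. By $(*)$, $Q'$ and $Q''$ share no edge with any $P_i'$. Different tails lie on different paths $Q_j$. So an edge common to $A'$ and $B'$ was passed by a marker $i$ of one path, and lies in $P'_{i'}$ for a marker $i'$ of the other. Either $i'$ also passed it, or by $(*)$ it is the edge on which $i'$ rests. In both cases it lies in $P_i\cap P_{i'}\subseteq(A\cap B)\setminus\{e\}$. ■

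We next supply short, lightly overlapping detours for all but $O(n)$ edges of $R$. The construction is a variant of the greedy spanner of Althöfer et al. (1993); compare the cycle covers of Parter and Yogev (2019).

**Lemma 3.4** *We can efficiently find $X\subseteq R$ with $|X|\le25n$, and sets $Z(e)\subseteq R$ for $e\in R$, such that:*

*(i) $Z(e)=\{e\}$ for $e\in X$, and otherwise $Z(e)$ is a union of six edge-disjoint paths between the ends of $e$, one of which is $e$;*

*(ii) $|Z(e)|\le10L$, and each edge lies in $O(\lambda L)$ of the sets.*

*If the instance is thick, we can take $X=\emptyset$.*

**Proof:** In a thick instance, order each parallel class cyclically, and let $Z(e)$ consist of $e$ and the next five edges.

In general, put $\kappa=\lceil2\lambda L\rceil$ and build $X_1,\dots,X_5$ in five passes. Pass $j$ starts with no *active* edges, and scans the edges $e$ of $R\setminus(X_1\cup\dots\cup X_{j-1})$. If fewer than $2L$ active edges form a path between the ends of $e$, record such a path as the $j$th detour of $e$. Otherwise put $e$ in $X_j$ and make it active. An edge becomes inactive once it lies on $\kappa$ detours.

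The active edges contain no cycle with at most $2L$ edges, so there are at most $4n$ of them by Theorem 2.2(iii). At most $2L|R|/\kappa\le n$ edges become inactive. Hence $|X_j|\le5n$. Let $X=\bigcup_jX_j$. Each $e\notin X$ has five detours, lying in the disjoint sets $X_j$. Let $Z(e)$ be their union with $e$. Each edge lies in at most $\kappa+1$ of the sets. ■

**Proposition 3.1** *Given a unit instance of value $y$ and $0<p\le\eta/8$, we can efficiently find an edge-disjoint routing of weight at least*
$$3py/4-p^2|X|/2-O(p^3nL^{20})-n^{-3}.$$

**Proof:** For $e\in R$, let $N(e)=\{f\in R:Z(f)\cap Z(e)\ne\emptyset\}$. Then $Z(e)\subseteq N(e)$ and $|N(e)|=O(\lambda L^2)$. Perform $p$-sampling, and drop paths by three rules.

1. For each $e\in X$ and each pair of selected paths through $e$, drop one of the two.
2. For each $e\in R\setminus X$, each pair of selected paths through $e$, and each third selected path with an edge in $N(e)$, drop one of the three.
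3. For each expander $H$ and $v\in V(H)$, let $Y_{H,v}$ count the selected paths that use an edge of $H$ at $v$. Drop those in excess of $\lfloor\eta\mu(v)/2\rfloor$.

In expectation, rule 1 applies at most $p^2|X|/2$ times. Rule 2 applies at most $p^3\sum_e|N(e)|=O(p^3nL^{20})$ times. Since $\mathbf E[Y_{H,v}]\le p\deg_H(v)\le\eta\mu(v)/8$, Lemma 2.2(i) bounds the expected loss from rule 3 by $3nL\cdot2^{-\eta\lambda/4}\le n^{-3}$.

Subtract from $W$ the two counts and the exponential bounds of Lemma 2.2(i). The result is a lower bound on the surviving weight, and by (3) its mean is at least the claimed value. It is a linear combination of polynomially many products of functions of single selection variables. We can therefore compute its conditional expectations, and fix the variables one at a time without decreasing its mean.

It remains to reroute the survivors. For distinct survivors $A,B$, let $Z_{AB}$ be the union of $Z(e)$ over $e\in A\cap B\cap R$. By rule 2, no third survivor has an edge in $Z_{AB}$. Moreover, the sets $Z_{AB}$ of different pairs are disjoint. Otherwise there would be an edge $e\in A\cap B\cap R$, and an edge $f\in N(e)$ common to a different pair. That pair includes a third path, contrary to rule 2.

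For each survivor $A$ we keep a simple path $\hat A$ with the same ends, initially $A$ itself. We maintain
$$\hat A\subseteq A\cup\bigcup_{B\ne A}Z_{AB},\qquad \hat A\cap\hat B\subseteq A\cap B\quad(A\ne B).\tag{4}$$
Suppose $\hat A$ and $\hat B$ share an edge $e\in R$. Then $e\in A\cap B$, so $Z(e)\subseteq Z_{AB}$, and $e\notin X$ by rule 1. Apply Lemma 3.3 to $\hat A$, $\hat B$ and $Z(e)$. The intersection of the two paths shrinks. Their new edges lie in $Z_{AB}$, which no other current path meets, so no other intersection grows. Thus (4) is preserved, and after polynomially many steps no edge of $R$ is used twice.

Outside $R$, each $\hat A$ uses only edges of $A$. For each expander $H$, regard every use of an edge $uv$ of $H$ as a pair $(u,v)$. By rule 3, each $v$ lies in at most $\eta\mu(v)$ pairs. Replace these uses by the paths from Lemma 3.2. The resulting walks are edge-disjoint, and we shorten them to paths. ■

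**Theorem 3.1** *For every weighted UFP instance on an undirected graph, with the no-bottleneck assumption and $\max_iw_i=1$, we can find in deterministic polynomial time a feasible routing of weight*
$$\Omega\left(\max\left\{1,\ \min\left\{(\alpha^*)^2/n,\ \alpha^*/\log^{21}n\right\}\right\}\right).$$

**Proof:** Apply Lemma 2.1. In case (a) we are done. Otherwise apply Proposition 3.1 to each unit instance with $p=c\min\{\alpha^*/n,L^{-21}\}$, for a small constant $c>0$. There are at most $L$ instances, and their sets $X$ have total size at most $25n$. The total weight is thus at least
$$\frac{3p\alpha^*}{448}-O(p^2n+p^3nL^{21})-1\ \ge\ \frac{3p\alpha^*}{448}-O(cp\alpha^*)-1.$$
For small $c$ this is $\Omega(p\alpha^*)-1$. Output the better of this routing and a single request of weight 1. ■

### 3.2 The second approximation: superlinear flow values

We now sample at a rate $p$ of about $1/\sqrt h$. Roughly a $p^2$ fraction of the edges is then used more than once, which leaves room to replace each such use by a detour of length $O(h)$. Chakrabarti, Chekuri, Gupta and Kumar (2007) use this trade-off on strong expanders. The next lemma finds the detours in an arbitrary graph.

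Fix an integer $1\le h\le L$ and a loopless multigraph $H$ on at most $n$ vertices. Let $\sigma=2|V(H)|^{1+1/h}$, and let $\mathcal G$ be the family of simple graphs on $V(H)$ with at most $\sigma$ edges. Then
$$\ln(|\mathcal G|+1)\le2\sigma L.\tag{5}$$
For $T\in\mathcal G$, let $U(T)$ be the set of edges of $H$ whose ends are not joined in $T$ by a path with fewer than $2h$ edges.

**Lemma 3.5** *Let $F$ be a set and $D$ a multiset of edges of $H$, with $q=|F|+|D|\le n^5$. Put*
$$\Delta=\max\Bigl\{0,\ \max_{T\in\mathcal G}\bigl(32h|D\cap U(T)|-|F\cap U(T)|\bigr)\Bigr\}.$$
*A randomized polynomial-time algorithm joins the ends of members of $D$ by edge-disjoint paths in $F$, and fails on at most $\Delta/4+O(\sigma L^3)$ members in expectation.*

**Proof:** We keep disjoint pools $T_1,T_2,\ldots\subseteq F$, initially empty. The *level* of an edge $e$ is the least $i$ with $e\in U(T_i)$. Process the $q$ items in uniformly random order.

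- An item of $F$ at level $i$ is added to $T_i$.
- An item of $D$ at level $i\ge2$ receives a path in $T_{i-1}$ with fewer than $2h$ edges. These edges are deleted from the pool.
- An item of $D$ at level 1 fails.

The paths are edge-disjoint. No pool ever contains a cycle with at most $2h$ edges, so every pool belongs to $\mathcal G$.

Let $\Phi$ be $\sum_i2^{-i}|T_i|$ minus the number of failures so far. Put $\omega(e)=\sum_{i:\,e\in U(T_i)}2^{-i}$. If $e$ has level $i$, then $2^{-i}\le\omega(e)\le2^{1-i}$. Hence an item $e$ of $F$ raises $\Phi$ by at least $\omega(e)/2$. An item $e$ of $D$ lowers $\Phi$ by at most $4h\omega(e)$, whether or not it fails.

Let $F_r$ and $D_r$ be the unprocessed items when $r$ items remain, and let
$$\Delta_r=\max\Bigl\{0,\ \max_{T\in\mathcal G}\bigl(8h|D_r\cap U(T)|-|F_r\cap U(T)|\bigr)\Bigr\}.$$
Given the past, the expected change of $\Phi$ in the next step is at least
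$$\frac1{2r}\sum_i2^{-i}\bigl(|F_r\cap U(T_i)|-8h|D_r\cap U(T_i)|\bigr)\ge-\frac{\Delta_r}{2r}.$$
Since $\sum_i2^{-i}|T_i|\le\sigma$, the expected number of failures is at most
$$\sigma+\sum_{r=1}^q\frac{\mathbf E[\Delta_r]}{2r}.\tag{6}$$

Fix $T\in\mathcal G$. Give the value $1$ to items of $D$ in $U(T)$, the value $-1/(8h)$ to items of $F$ in $U(T)$, and $0$ to all others. Let $Y_T$ be the total value of the last $r$ items. By Theorem 2.1(ii),
$$\mathbf E[\exp(Y_T)]\le\exp\left(\frac rq\Bigl(2|D\cap U(T)|-\frac{|F\cap U(T)|}{16h}\Bigr)\right)\le\exp\left(\frac{r\Delta}{16hq}\right).$$
Lemma 2.2(ii) and (5) now give $\mathbf E[\Delta_r]\le r\Delta/(2q)+16h\sigma L$. Substituting in (6) proves the lemma. ■

To bound $\Delta$, we need each sampled path to have few edges in $H$. We arrange this by shortcutting the paths inside the expanders.

**Proposition 3.2** *Let $1\le h\le L$ and $p=1/(1000\lceil\sqrt h\,\rceil)$. Given a unit instance of value $y$, a randomized polynomial-time algorithm finds an edge-disjoint routing of expected weight at least $py/2-O(n^{1+1/h}L^{11})$.*

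**Proof:** Apply Lemma 3.1 and discard all paths that meet $R$. This lowers the value by at most $\lambda n$. Put $M=\lceil16/\eta\rceil=O(L^8)$. We make three kinds of random choices, independently.

*Trimming.* Treat each path independently, going through the expanders $H$ in a fixed order. If the path currently has more than $2M$ edges of $H$, choose $i\in\{1,\dots,M\}$ uniformly. Replace the whole stretch from the $i$th of these edges to the $i$th last, inclusive, by one *$H$-jump* between its ends. A later trim may remove an earlier jump. In the end the path has at most $2M$ edges and at most one jump in each $H$.

*Sampling.* Perform $p$-sampling on the trimmed paths.

*Reserving.* Reserve each edge independently with probability $1/L$.

We route the jumps on reserved edges. In an expander, a cut with lighter side $S$ has at least $2\psi\mu(S)$ reserved edges in expectation. It has fewer than $\psi\mu(S)$ with probability at most $\exp(-\psi\lambda|S|/4)\le n^{-5|S|}$. By a union bound, with probability at least $3/4$ the reserved edges of every $H$ form a $\psi$-expander on $V(H)$. Call this event $\mathcal E$. It is independent of $W$.

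A given path has an $H$-jump with an end at $v$ with probability at most $2/M$. This probability is zero unless the original path has an edge of $H$ at $v$. So the number of selected $H$-jumps at $v$ is a sum of independent indicators, with mean at most $2\mu(v)/M\le\eta\mu(v)/8$. Drop the paths in excess of $\lfloor\eta\mu(v)/2\rfloor$. As in rule 3 above, this drops at most $n^{-3}$ paths in expectation. If $\mathcal E$ holds, Lemma 3.2 routes all remaining jumps. If its procedure gets stuck, we output the empty routing.

Next we repair collisions. Let $Y_e$ be the number of selected trimmed paths through $e$, counted before any are dropped. Call $e$ *spare* if it is unreserved and $Y_e=0$. Put $d_e=Y_e$ if $e$ is reserved or $Y_e\ge2$, and $d_e=0$ otherwise. In each expander $H$, apply Lemma 3.5 with $F$ the spare edges and with $d_e$ copies of each edge $e$ in $D$. Each copy stands for one use of $e$. Replace that use by the path it receives, and drop the path using it if the copy fails. Edges kept in place, spare edges and reserved edges form disjoint sets, so the resulting walks are edge-disjoint.

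It remains to bound $\mathbf E[\Delta]$ in each $H$. Condition on the trimming. Let $\zeta_e=-1/(32h)$ if $e$ is spare, and $\zeta_e=d_e$ otherwise. As $\mathbf E[Y_e]\le p$, we have $\Pr[d_e=1]\le p/L$ and $\Pr[d_e=j]\le p^j/j!$ for $j\ge2$. Also, $e$ is spare with probability at least $1/2$. Therefore
$$\mathbf E[\exp(\zeta_e)]\le1+\frac{2p}L+8p^2-\frac1{128h}\le1.$$
Each selection or reservation variable affects at most $2M$ of the $\zeta_e$ with $e\in E(H)$. By Theorem 2.1(i), for every $T\in\mathcal G$,
$$\mathbf E\Bigl[\exp\Bigl(\frac1{2M}\sum_{e\in U(T)}\zeta_e\Bigr)\Bigr]\le1.$$
Now $\Delta=32h\max\{0,\max_T\sum_{e\in U(T)}\zeta_e\}$. Lemma 2.2(ii) and (5) give $\mathbf E[\Delta]\le128hM\sigma L=O(\sigma L^{10})$.

The values $\sigma$ of all the expanders sum to at most $6n^{1+1/h}L$. Hence $O(n^{1+1/h}L^{11})$ paths are dropped in expectation. By (3), the expected output weight is at least
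$$\Pr[\mathcal E]\,\mathbf E[W]-O(n^{1+1/h}L^{11})\ge\tfrac9{16}\,p(y-\lambda n)-O(n^{1+1/h}L^{11}).\qquad\blacksquare$$

**Theorem 3.2** *Consider a weighted UFP instance on an undirected graph, with the no-bottleneck assumption and $\max_iw_i=1$. Suppose $\alpha^*\ge n^{1+1/h}\log^{13}n$ for an integer $1\le h\le\lceil\log n\rceil$. Then a randomized polynomial-time algorithm finds a feasible routing of expected weight $\Omega(\alpha^*/\sqrt h)$.*

**Proof:** Apply Lemma 2.1, and in cases (b) and (c) apply Proposition 3.2 to each unit instance. The expected weight is at least $p\alpha^*/224-O(n^{1+1/h}L^{12})$. The subtracted term is $O(\alpha^*/L)$, which is $o(p\alpha^*)$ because $p=\Omega(L^{-1/2})$. ■

Taking $h=\lceil2/\epsilon\rceil$ gives the following.

**Corollary 3.1** *For each fixed $\epsilon\in(0,1]$ and all large $n$, such instances with $\alpha^*\ge n^{1+\epsilon}$ have a randomized $O(\epsilon^{-1/2})$ approximation. This applies in particular when $\alpha\ge n^{1+\epsilon}$.*

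## 4 Routing in rounds

For an MDP instance, let $\chi^*$ be the least number that is at least 1 and allows all requests to be routed fractionally with edge loads at most $\chi^*$. It is a lower bound on the number of rounds.

**Theorem 4.1** *All requests of an undirected MDP instance can be routed in $O(\chi^*\sqrt n)$ rounds, in deterministic polynomial time.*

**Proof:** Apply Theorem 3.1 repeatedly. When $z\chi^*$ requests remain, their relaxation has value at least $z$, and so $z\le m$. Each round then serves $\Omega(\min\{z^2/n,\ z/L^{21}\})$ requests. Halving $z$ therefore takes $O(\chi^*(n/z+L^{21}))$ rounds. Summing over the halvings, we reach $z\le\sqrt n$ within $O(\chi^*(\sqrt n+L^{22}))=O(\chi^*\sqrt n)$ rounds. Serve the remaining requests one per round. ■

## 5 Integrality gaps

Garg, Vazirani and Yannakakis (1997) give MDP instances with $r$ requests and $O(r^2)$ vertices, in which every request can send half a unit simultaneously but no two requests have edge-disjoint paths. These instances show that Theorem 4.1 is tight. They also show that Theorem 3.1 is tight for $\alpha^*\le n/\log^{21}n$.

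**Theorem 5.1** *For $1\le z\le n$, some MDP instance with $O(n)$ vertices has $\alpha^*=\Theta(z)$ and $\alpha=O(\max\{1,z^2/n\})$.*

**Proof:** If $z\le\sqrt n$, take one such instance with $r=\lceil z\rceil$. Otherwise take $\lceil z^2/n\rceil$ disjoint copies with $r=\lceil n/z\rceil$. ■

For Theorem 3.2 we follow an idea of Andrews and Zhang (2005): the intended paths conflict heavily, and large girth makes every other path long.

**Theorem 5.2** *For every sufficiently large $h$, there are arbitrarily large MDP instances with $\alpha^*\ge n^{1+1/h}\log^{13}n$ and $\alpha^*/\alpha=\Omega(\sqrt{h/\log h})$.*

**Proof:** Let $g=\lfloor h/4\rfloor$ and $\ell=\lceil\sqrt{g\ln g}\,\rceil\le g$. For arbitrarily large $d$, there is a $d$-regular graph $G$ with $n\le8d^{3g}$ vertices, girth at least $2g$, and second-largest eigenvalue at most $d/2$. Indeed, take the graph of Lubotzky, Phillips and Sarnak (1988) for primes $d-1$ and $q\in[(d-1)^g,2(d-1)^g]$, both congruent to 1 modulo 4.

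We first show that an $\ell$-step random walk from a uniform vertex avoids any given set $F$ of $\theta m>0$ edges with probability at most $\exp(-\theta\ell/8)$. Let $A$ be the adjacency matrix of $G-F$, and let $x$ be a non-negative unit vector. Write $x=b\mathbf 1+z$ with $z\perp\mathbf 1$, and put
$$Q=d-x^{\mathsf T}Ax=\sum_{uv\in E(G)\setminus F}(x_u-x_v)^2+\sum_{uv\in F}(x_u^2+x_v^2).$$
Since $x\ge0$, we have $Q\ge\sum_{uv\in E(G)}(x_u-x_v)^2\ge d\|z\|^2/2$. Since $x_u^2\ge b^2/2-z_u^2$, we also have $Q\ge\theta mb^2-d\|z\|^2$. Hence $\theta mb^2\le3Q$, and $1=nb^2+\|z\|^2\le8Q/(\theta d)$. So the spectral radius of $A$ is at most $(1-\theta/8)d$. The avoidance probability is $n^{-1}\mathbf 1^{\mathsf T}(A/d)^\ell\mathbf 1$, and the claim follows.

Now take $m$ independent such walks. A walk that never backtracks is a simple path, and we make its ends a request. Call such a walk *good* if each of its edges lies on fewer than $6\ell$ other walks. An edge lies on at most $\ell$ walks in expectation. So for large $d$, a walk is good with probability at least $(1-\ell/d)(1-\ell2^{-6\ell})\ge3/4$. With probability at least $1/2$, at least half the walks are good. Sending $1/(6\ell)$ along each good walk then gives
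$$\alpha^*\ge\frac m{12\ell}=\frac{nd}{24\ell}.$$
As $d\ge(n/8)^{4/(3h)}$, this exceeds $n^{1+1/h}\log^{13}n$ for large $d$.

Let $r$ be the least even integer that is at least $128m(\ln\ell)/\ell^2$, so that $r=O(m/g)$. If $r$ given walks are edge-disjoint paths, then the last $r/2$ of them avoid the $r\ell/2$ edges of the first $r/2$. This has probability at most $\exp(-r^2\ell^2/(32m))\le\ell^{-4r}$. There are $\binom mr\le\ell^{2r}$ choices of $r$ walks. So some outcome has at least $m/2$ good walks, and no $r$ walks that are edge-disjoint paths.

In that instance, a routing serves fewer than $r$ requests along their own walks. By the girth bound, any other path for a request has at least $2g-\ell\ge g$ edges. Thus $\alpha\le r+m/g=O(m/g)$, and $\alpha^*/\alpha=\Omega(g/\ell)=\Omega(\sqrt{h/\log h})$. ■

## 6 Conclusions

For undirected no-bottleneck UFP, the worst integrality gap at value $\alpha^*$ is $\Theta(\min\{\alpha^*,n/\alpha^*\})$ when $\alpha^*\le n/\log^{21}n$. It is bounded when $\alpha^*\ge n^{1+\epsilon}$, by a constant that must grow as $\epsilon$ tends to zero.

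When $\alpha^*$ is within a polylogarithmic factor of $n$, we prove only a polylogarithmic upper bound, and (1) can still be better there on sparse graphs. We have not optimized the exponents 21 and 13. It is natural to ask whether the gap is always $O(n/\alpha^*+\sqrt{\log n})$, and whether Theorem 3.2 can be derandomized. Our detours traverse edges in both directions, so the proofs do not apply to directed graphs.
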